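\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\begin{document}

\title{An Elementary Route from Generalized Gaussian Ensembles to the Calogero Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shukla found that the joint eigenvalue density of a Gaussian Hermitian matrix with arbitrary means and variances obeys Dyson's Fokker-Planck equation along a certain flow of these parameters. The density therefore corresponds to a state of the Calogero Hamiltonian evolving in imaginary time. We give a short, self-contained proof for real, complex and quaternion matrices of any finite size. The level repulsion comes from Pythagoras' theorem, applied to one pair of levels at a time. No eigenvector derivative, perturbation formula, Jacobian or stochastic calculus is used. On the region of distinct eigenvalues, the equation holds pointwise if all variances are positive, and in the sense of distributions if some vanish. The complexity parameter is the time along the flow; its value alone does not determine the density.
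\end{abstract}

\maketitle

The eigenvalues of a random matrix behave in many respects like particles on a line. Dyson showed that Brownian motion of the matrix elements leads to a closed Fokker-Planck (F-P) equation for the eigenvalues \cite{dy}. A similarity transformation \cite{sut,ns} turns this into the imaginary-time Schr\"odinger equation of the Calogero Hamiltonian \cite{cal},
\begin{equation}
\hat H=-\sum_n\frac{\partial^2}{\partial\mu_n^2}
+\frac{\beta(\beta-2)}{2}\sum_{k<l}\frac{1}{(\mu_k-\mu_l)^2}
+\frac{\gamma^2}{4}\sum_n\mu_n^2-\frac{\gamma d}{2}. \tag{1}
\end{equation}
Here $\beta=1,2,4$ for $N\times N$ Hermitian matrices with real, complex or quaternion elements, $d=N+\beta N(N-1)/2$ is the real dimension of the matrix space, and $\gamma$ measures the confinement.

Shukla \cite{sh} extended this connection to generalized Gaussian ensembles (GGE), in which each matrix element has its own mean and variance. To state her result, we give the matrix space the Euclidean norm $|H|^2=\sum_{k,l}|H_{kl}|^2$, choose orthonormal coordinates $x_1,\dots,x_d$, and take the density
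\begin{equation}
\rho(H,y,b)=\prod_{a=1}^d\sqrt{\frac{y_a}{2\pi}}\,
\exp\Big[-\frac{y_a}{2}(x_a-b_a)^2\Big],
\qquad 0<y_a<\infty,\quad b_a\in\mathbb R. \tag{2}
\end{equation}
The ensemble of \cite{sh} results from the coordinates $H_{kk}$ and $\sqrt2\,H_{kl;s}$, where $k<l$ and $s=1,\dots,\beta$ labels the real components. Our $y_a$ are then her $y_{kl;s}$, and our $b_a$ are her means up to constant factors. Those factors do not affect the operator
\begin{equation}
T=\sum_a\Big[2y_a(\gamma-y_a)\frac{\partial}{\partial y_a}
-\gamma b_a\frac{\partial}{\partial b_a}\Big]. \tag{3}
\end{equation}
Let $W=\{\mu_1>\dots>\mu_N\}$, $\partial_n=\partial/\partial\mu_n$ and $\Delta=\prod_{k<l}(\mu_k-\mu_l)$. The theorem consists of the following statements, for every $N$ and for $\beta=1,2,4$.

(i) The ordered eigenvalues have a smooth density $P(\mu,y,b)$ on $W$, and for every real $\gamma$,
\begin{equation}
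TP=\sum_n\partial_n\Big[\partial_n+\gamma\mu_n
+\sum_{m\ne n}\frac{\beta}{\mu_m-\mu_n}\Big]P. \tag{4}
\end{equation}

(ii) Let $\gamma\neq0$, and exclude the stationary ensemble, in which all $y_a=\gamma$ and all $b_a=0$. Then an explicit change of parameters gives $T=\partial/\partial Y$, the other new parameters being held fixed. The variable $Y$ is called the complexity parameter.

(iii) The function $\psi=\Delta^{-\beta/2}e^{\gamma|\mu|^2/4}P$ satisfies $T\psi=-\hat H\psi$ on $W$.

These are eqs.(17), (18), (20) and the reduction in section II of \cite{sh}, where $\beta=1,2$. Two constants printed there need correction, as noted below.

The derivation in \cite{sh} differentiates both eigenvalues and eigenvectors with respect to the matrix elements. It combines the derivatives into three sum rules and inserts these into integrals over delta functions; the details occupy five appendices. A later version \cite{sh2} begins with a diffusion equation for $\rho$, but still needs the sum rules. The shortest route that we can assemble from the literature is to recognize $T$ as the effect of Dyson's matrix process on means and variances, and then to quote his equation. This moves the work into the proof of that equation. The proofs known to us use one of three tools. The first is the second-order perturbation formula for eigenvalues \cite{dy}, combined with It\^o calculus in rigorous accounts \cite{agz,him}. The second is calculus on the unitary orbits, through polar coordinates \cite{meta} or by differentiating the group action \cite{et,dp}. The third is an equation for the traces \cite{js} or the characteristic polynomial \cite{bz}, followed by a change of variables back to the eigenvalues.

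We replace this step by a single quadratic equation, eq.(7). A Laplacian is a sum of second derivatives along straight lines. At a diagonal matrix these lines can be chosen so that at most two eigenvalues move along each, and two numbers are fixed by their sum and the sum of their squares. The argument is the same for all three values of $\beta$.

The formula for the Laplacian obtained in this way is classical, and only the shortened route to the theorem is claimed here. Working at a diagonal matrix is Dyson's idea \cite{dy}. The two-level picture of repulsion goes back to von Neumann and Wigner \cite{nw}, and eq.(7) is an elementary counterpart of the description of repulsion by the curvature of orbits in \cite{him}.

The paper is arranged as follows. Sections I.A and I.B contain the derivation of eq.(4). The parameter $Y$ is found in section I.C, the smoothness of $P$ in section I.D and the steady state in section I.E. Section II proves (iii), section III records some further cases covered by the same argument, and section IV concludes. Two short computations are given in the appendices.

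\section{Evolution of the Eigenvalues of a Gaussian Ensemble}

\subsection{The Motion of a Pair of Levels}

From matrix theory we need the spectral theorem: $H=U\,{\rm diag}(\lambda)\,U^+$ with $\lambda_1\ge\dots\ge\lambda_N$ and with $U$ orthogonal, unitary or quaternion unitary. Conjugation by $U$ is a linear isometry of the matrix space, and ${\rm Tr}\,H^j=\sum_n\lambda_n^j$. In particular $|H|^2=\sum_n\lambda_n^2$. By Newton's identities, the $\lambda_n$ are the roots of a monic polynomial whose coefficients are polynomials in the $x_a$. Hence $\lambda(H)$ is continuous, and it is smooth where the roots are simple. The matrices with a repeated eigenvalue are the zeros of the discriminant, a nonzero polynomial, and so have Lebesgue measure zero.

Let $f$ be smooth on $W$, put $\phi(H)=f(\lambda(H))$, and let $\nabla$ be the gradient in matrix space. At any $H$ with $\lambda(H)=\mu\in W$ we have
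\begin{gather}
H\cdot\nabla\phi=\sum_n\mu_n\partial_nf,\qquad
\nabla\lambda_n\cdot\nabla\phi=\partial_nf, \tag{5}\\
\nabla^2\phi=\sum_n\partial_n^2f
+\beta\sum_{k<l}\frac{\partial_kf-\partial_lf}{\mu_k-\mu_l}. \tag{6}
\end{gather}

To prove this, note that conjugation is an isometry which preserves $\phi$ and $\lambda_n$. It therefore preserves the left sides, and we may take $H={\rm diag}(\mu)$. We use an orthonormal basis made of the $N$ diagonal matrix units and, for each $k<l$, of $\beta$ matrices supported at the positions $(k,l)$ and $(l,k)$. Along the $n$th diagonal unit, the first two derivatives of $\phi$ are $\partial_nf$ and $\partial_n^2f$.

Now let $e$ be a basis matrix belonging to the pair $k<l$, and let $t$ be small. The matrix $H+te$ differs from $H$ only in a $2\times2$ block, so it keeps the eigenvalues $\mu_n$ with $n\ne k,l$. Its trace is unchanged, so the other two eigenvalues are $\mu_k+\epsilon$ and $\mu_l-\epsilon$, where $\epsilon\to0$ as $t\to0$. Since $e$ is a unit vector orthogonal to $H$, Pythagoras' theorem gives $|H+te|^2=|H|^2+t^2$, that is,
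\begin{equation}
2(\mu_k-\mu_l)\,\epsilon+2\epsilon^2=t^2. \tag{7}
\end{equation}
Thus $\epsilon=t^2/[2(\mu_k-\mu_l)]+O(t^4)$, and
\begin{equation}
\phi(H+te)=f(\mu)+\frac{t^2}{2}\,
\frac{\partial_kf-\partial_lf}{\mu_k-\mu_l}+O(t^4). \tag{8}
\end{equation}
Adding the second derivatives over the basis gives eq.(6). Since eq.(8) has no linear term, $\nabla\phi={\rm diag}(\partial_1f,\dots,\partial_Nf)$. Together with its special case $f=\mu_n$, this gives eq.(5).

\subsection{The Fokker-Planck Equation}

In terms of the variances $v_a=1/y_a$, eq.(3) reads
\begin{equation}
T=\sum_a\Big[2\frac{\partial}{\partial v_a}
-\gamma\Big(2v_a\frac{\partial}{\partial v_a}
+b_a\frac{\partial}{\partial b_a}\Big)\Big]. \tag{9}
\end{equation}
Let $f$ now have compact support in $W$. Then $\phi$, extended by zero, is smooth and compactly supported in matrix space, so its ensemble average $\langle\phi\rangle$ can be differentiated under the integral. Write $x_a=b_a+\sqrt{v_a}\,\xi_a$ with independent standard Gaussians $\xi_a$. The chain rule, followed by one integration by parts in $\xi_a$, gives the familiar identities \cite{pr}
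\begin{equation}
\frac{\partial\langle\phi\rangle}{\partial b_a}
=\Big\langle\frac{\partial\phi}{\partial x_a}\Big\rangle,\qquad
2v_a\frac{\partial\langle\phi\rangle}{\partial v_a}
=\Big\langle(x_a-b_a)\frac{\partial\phi}{\partial x_a}\Big\rangle
=v_a\Big\langle\frac{\partial^2\phi}{\partial x_a^2}\Big\rangle. \tag{10}
\end{equation}
Hence $T\langle\phi\rangle=\langle\nabla^2\phi-\gamma H\cdot\nabla\phi\rangle$. By eqs.(5) and (6), this says that
\begin{equation}
T\int_W fP\,d\mu=\int_W\sum_n\Big[\partial_n^2f
-\Big(\gamma\mu_n+\sum_{m\ne n}\frac{\beta}{\mu_m-\mu_n}\Big)\partial_nf\Big]P\,d\mu, \tag{11}
\end{equation}
where $P\,d\mu$ stands for the probability law of $\lambda(H)$. As $f$ is arbitrary, this is eq.(4) in the sense of distributions on $W$. We show in section I.D that $P$ is smooth in $(\mu,y,b)$, so eq.(4) holds at every point of $W$. The equation is unchanged by permutations of the $\mu_n$. It therefore also holds for the density of the unordered eigenvalues, wherever they are distinct.

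\subsection{The Complexity Parameter $Y$}

Let $\gamma\ne0$ and put $u_a=1-\gamma v_a$. By eq.(9), $Tu_a=-2\gamma u_a$ and $Tb_a=-\gamma b_a$, so the flow of $T$ only rescales these $2d$ numbers. Those which vanish remain zero, and the others keep their signs. Fix this pattern of zeros and signs, and let $M$ be the number of nonzero entries. We have $M\geq1$ except at the stationary ensemble.

The quantities $-(2\gamma)^{-1}\ln|u_a|$ and $-\gamma^{-1}\ln|b_a|$, formed from the nonzero entries, are coordinates $X_1,\dots,X_M$ on the ensembles with this pattern. Each satisfies $TX_j=1$. Take as new coordinates the differences $Y_j=X_j-X_1$ for $j=2,\dots,M$, and the mean
\begin{equation}
Y=\frac1M\sum_jX_j
=\frac1M\Big[\frac{1}{2\gamma}\sum_{a:\,y_a\ne\gamma}\ln\frac{y_a}{|y_a-\gamma|}
-\frac1\gamma\sum_{a:\,b_a\ne0}\ln|b_a|\Big]. \tag{12}
\end{equation}
Then $TY=1$ and $TY_j=0$. Hence $T=\partial/\partial Y$, which proves (ii).

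For $\beta=2$ with no vanishing entry, $M=2N^2$. Eq.(12) is then eq.(20) of \cite{sh} up to an additive constant, except that the factor $1/2$ before the first logarithm there should be $1/(2\gamma)$. The two agree for $\gamma=1$.

The constants $Y_j$, which are also noted in \cite{sh2}, cannot be dropped from the arguments of $P$. For example, take $N\ge2$ and change two of the means from $(1,1)$ to $(2,1/2)$. This leaves $Y$ fixed, but it raises $\langle\sum_n\lambda_n^2\rangle=\sum_a(v_a+b_a^2)$ by $9/4$.

\subsection{The Form of $P$}

Eqs.(5) and (6) also yield Weyl's integration formula, without any computation of a Jacobian (Appendix A). There is a constant $c$, depending only on $N$ and $\beta$, such that for measurable $g\geq0$,
\begin{equation}
\int g(\lambda(H))\,dH=c\int_W g(\mu)\,\Delta(\mu)^\beta\,d\mu. \tag{13}
\end{equation}
In $\langle\phi\rangle=\int\phi\rho\,dH$, both $\phi$ and $dH$ are invariant under conjugation. We may therefore replace $\rho$ by its average over the normalized Haar measure $dU$. This average depends only on the eigenvalues, so eq.(13) gives
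\begin{equation}
P(\mu,y,b)=c\,\Delta(\mu)^\beta\int\rho\big(U\,{\rm diag}(\mu)\,U^+,y,b\big)\,dU. \tag{14}
\end{equation}
The group is compact and $\rho$ is smooth. Hence $P$ is smooth in all its arguments, and the proof of (i) is complete.

\subsection{Brownian Ensembles and the Steady State}

Let $\gamma>0$, and follow the flow of $T$ for a time $t=Y-Y_0\ge0$ from an ensemble $H_0$. By section I.C, the means become $e^{-\gamma t}b_a$ and the variances become $e^{-2\gamma t}v_a+(1-e^{-2\gamma t})/\gamma$. The resulting ensemble is therefore Dyson's Brownian ensemble
\begin{equation}
H=e^{-\gamma t}H_0+\sqrt{1-e^{-2\gamma t}}\;V, \tag{15}
\end{equation}
where $V$ is independent of $H_0$ and has density proportional to $e^{-\gamma|V|^2/2}$. The law of $V$ is invariant under conjugation, so replacing $H_0$ by ${\rm diag}(\lambda(H_0))$ does not change the law of $\lambda(H)$. For a given $\gamma$, the density $P$ is thus determined by $Y-Y_0$ together with the initial eigenvalue distribution. As $t\to\infty$ we have $y_a\to\gamma$ and $b_a\to0$. By eq.(14), $P$ then tends pointwise to the Wigner-Dyson density, which is proportional to $\Delta^\beta e^{-\gamma|\mu|^2/2}$.

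\section{Reduction to the Calogero Hamiltonian}

This step is the standard similarity transformation \cite{sut,ns}. Put $\Psi=\Delta^{\beta/2}e^{-\gamma|\mu|^2/4}$, so that $P=\Psi\psi$. The bracket in eq.(4) equals $\partial_n-2\,\partial_n\ln\Psi$. Since $\Psi$ does not depend on $y$ or $b$, eq.(4) becomes
\begin{equation}
\Psi\,T\psi=\sum_n\partial_n\big(\Psi\,\partial_n\psi-\psi\,\partial_n\Psi\big)
=\sum_n\big(\Psi\,\partial_n^2\psi-\psi\,\partial_n^2\Psi\big). \tag{16}
\end{equation}
The last term gives the potential (Appendix B):
\begin{equation}
\frac1\Psi\sum_n\partial_n^2\Psi
=\frac{\beta(\beta-2)}{2}\sum_{k<l}\frac1{(\mu_k-\mu_l)^2}
+\frac{\gamma^2}{4}|\mu|^2-\frac{\gamma d}{2}. \tag{17}
\end{equation}
Therefore $T\psi=-\hat H\psi$, which is (iii). In the coordinates of section I.C it reads
\begin{equation}
\frac{\partial\psi}{\partial Y}=-\hat H\psi. \tag{18}
\end{equation}
The coupling $\beta(\beta-2)/4$ in eq.(1) of \cite{sh} is correct if the sum there is taken over $i\ne j$ instead of $i<j$. Eq.(14) also gives the behavior where levels meet: on $W$, $\psi$ is $\Delta^{\beta/2}$ times a function that is smooth and symmetric on all of $\mathbb R^N$.

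\section{Further Cases}

\subsection{Correlated Matrix Elements}

The orthonormal coordinates in eq.(2) were arbitrary. Every nondegenerate Gaussian law on the matrix space has the form (2) along the principal axes of its covariance. Statements (i)--(iii) therefore include correlated Gaussian elements, a case treated in \cite{sh2}. The $v_a$ are then the eigenvalues of the covariance, and the axes stay fixed along the flow.

\subsection{Non-Random Matrix Elements}

Some applications in \cite{sh} set certain variances to zero, and a density need not then exist. The averages in eq.(10) are continuous on the closed region $v_a\ge0$. By the mean value theorem, the identity $2\,\partial\langle\phi\rangle/\partial v_a=\langle\partial^2\phi/\partial x_a^2\rangle$ persists at $v_a=0$ as a one-sided derivative. Thus eq.(11) remains true for the law of the eigenvalues restricted to $W$, with $T$ in the form (9). Since $Tv_a=2$ at $v_a=0$, the flow makes such elements random at once.

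\subsection{The Equation Without Repulsion}

Both sides of eq.(4) are affine in $\gamma$, and $P(\mu,y,b)$ does not involve $\gamma$. Comparing the coefficients of $\gamma$ gives
\begin{equation}
\sum_a\Big[2y_a\frac{\partial P}{\partial y_a}-b_a\frac{\partial P}{\partial b_a}\Big]
=\sum_n\partial_n(\mu_nP), \tag{19}
\end{equation}
which is the second evolution equation of \cite{sh} (section V there).

\section{Conclusion}

The F-P equation of a GGE follows from computing one Laplacian in two orthonormal bases. In a basis where the Gaussian coordinates are independent, the Laplacian acts on averages as a change of the variances. In a basis adapted to the matrix itself, each direction moves at most two levels, and Pythagoras' theorem fixes their displacement. The same computation supplies the factor $\Delta^\beta$.

The results are exact at finite $N$ and describe the evolution along each trajectory of $T$. They do not assert that ensembles on different trajectories have the same statistics at equal $Y$. We have not addressed the large-$N$ applications or the non-Gaussian extensions discussed in \cite{sh}.

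\appendix

\section{Proof of Eq.(13)}

We read the measure off from the differential operator, an idea used in \cite{dy,bz}. Let $\nu$ be the image on $W$ of Lebesgue measure under $\lambda$. It is finite on compact sets because $|H|=|\lambda(H)|$. Let $f$ be smooth with compact support in $W$, and let $\phi=f\circ\lambda$. The vector field $\phi\nabla\lambda_n$ is smooth and compactly supported, so its divergence has integral zero. By eq.(5), and by eq.(6) applied to $\lambda_n$,
\begin{equation}
\nabla\cdot(\phi\nabla\lambda_n)
=\partial_nf+f\sum_{m\ne n}\frac{\beta}{\mu_n-\mu_m}
=\Delta^{-\beta}\,\partial_n(\Delta^\beta f). \tag{A1}
\end{equation}
Every test function $h$ on $W$ has the form $\Delta^\beta f$. Hence $\int_W(\partial_nh)\,\Delta^{-\beta}d\nu=0$ for all $h$ and $n$. A distribution with zero gradient on a connected open set is constant, and $W$ is convex. Thus $d\nu=c\,\Delta^\beta d\mu$. The matrices with a repeated eigenvalue have measure zero, so this is eq.(13).

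\section{Proof of Eq.(17)}

Put $S=\sum_{k<l}(\mu_k-\mu_l)^{-2}$. Direct differentiation gives $\sum_n\partial_n^2\ln\Delta=-2S$. The polynomial $\sum_n\partial_n^2\Delta$ is antisymmetric, hence divisible by $\Delta$. It has lower degree than $\Delta$ and so vanishes. It follows that $\sum_n(\partial_n\ln\Delta)^2=2S$. Homogeneity gives $\sum_n\mu_n\partial_n\ln\Delta=N(N-1)/2$. Therefore
\begin{equation}
\sum_n\partial_n^2\ln\Psi=-\beta S-\frac{\gamma N}{2},\qquad
\sum_n(\partial_n\ln\Psi)^2=\frac{\beta^2}{2}S-\frac{\beta\gamma N(N-1)}{4}
+\frac{\gamma^2}{4}|\mu|^2. \tag{B1}
\end{equation}
The sum of these two expressions is $\Psi^{-1}\sum_n\partial_n^2\Psi$, which proves eq.(17).

\end{document}
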